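# The sampling fraction can set the convergence exponent of stochastic subset conditional gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a network with three parallel roads, affine travel times and $n$ identical origins on which the fraction $\alpha=m/n$ of sampled origins changes the convergence exponent of the stochastic subset conditional gradient method with exact line search. At equilibrium one road is lightly used and one is empty. Suppose that the empty road ties with the others and that all traffic starts on it. Then Frank-Wolfe has error of order $1/N$, whereas sampling one origin per step gives error of exact order $N^{-n}=N^{-1/\alpha}$, almost surely and in expectation. For every $m<n$, an exponent arbitrarily close to $1/\alpha$ occurs with high probability from explicit starting points. If the empty road is strictly slower, there is a threshold at $\alpha=1/2$ from such points: the exponent is close to $1/(2\alpha-1)$ above it, and the method terminates below it.

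**Keywords:** Frank-Wolfe algorithm · Block-coordinate methods · Lower bounds · Traffic equilibrium

## 1 Introduction

The Stochastic Correspondences Frank-Wolfe method (SCFW) [1] draws $m$ of the $n$ origins, finds their shortest paths, and moves their flows with one exact line search. Its expected error after $N$ steps is bounded in [1] by $2LR^2/(\alpha^2(N+2))$, where $\alpha=m/n$, $L$ is the smoothness constant and $R$ is the diameter. SCFW is a mini-batch block-coordinate Frank-Wolfe method [3,4]; see also [2,5]. All these analyses give the rate $O(1/N)$ for convex problems, and the sampling affects only the constant.

There is a classical reason to expect nothing more. If the solution lies in the relative interior of a positive-dimensional face of a polytope and the iterates stay off that face, Frank-Wolfe with line search zigzags. Its error is then not $O(N^{-p})$ for any $p>1$, even for a strongly convex quadratic [6,7]. The usual remedies change the direction, as away steps do [8,9], or replace the line search by predetermined steps, which can give $O(N^{-2})$ [10,11]. Other exponents are known for line search on curved sets [12]. Updating one correspondence at a time has been observed to save iterations [13].

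We show that sampling alone can break this barrier, on the standard zigzag example of a squared distance over a triangle. Let $\beta$ be the small equilibrium flow on the lightly used road, and let $\kappa\ge0$ be the excess travel time on the empty road. Our findings are:

1. For $\kappa=0$ and $m=1$, starting on the empty road, the error has exact order $N^{-1/\alpha}$, almost surely and in expectation (Theorem 1).
2. For any $m<n$, with high probability from explicit starting points, the exact order is $N^{-1/\rho}$ if $\kappa=0$, and $N^{-1/(2\rho-1)}$ if $\kappa>0$ and $\alpha>1/2$. Here $|\rho-\alpha|\le2\beta$ (Theorem 2).
3. For $\kappa>0$ and $\alpha<1/2$, the method terminates with high probability from generic points of the same family (Theorem 3).

From all these starting points Frank-Wolfe has error of exact order $1/N$. We know of no earlier example in which the sampling fraction determines the exponent.

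## 2 Problem statement

Equilibrium flows minimize the Beckmann potential
$$\Psi(f)=\sum_e\int_0^{f_e}\tau_e(s)\,ds,\qquad f=\sum_{i=1}^n x^i,$$
where $x^i$ is the flow of origin $i$. We write $h=\Psi(f)-\Psi(f^*)$. The notation $a_N\asymp b_N$ means that $a_N/b_N$ lies between two positive constants for all large $N$. In statements about a single run, these constants may depend on the run.

In our network $n\ge2$ origins, each with unit demand, are joined at zero cost to one node. Three parallel roads lead from this node to the destination:
$$\tau_a=1+\beta+f_a,\qquad \tau_b=n+1-\beta+f_b,\qquad \tau_c=n+1+\kappa+f_c .$$
Throughout, $0<\beta\le 1/(8n)$ and $\kappa\ge0$. The equilibrium is $f^*=(n-\beta,\beta,0)$, and $h=\frac12\|f-f^*\|^2+\kappa f_c$.

We use the coordinates
$$u_i=x^i_c,\qquad v_i=x^i_b+\tfrac12x^i_c,\qquad U=\sum_iu_i,\qquad \delta=\sum_iv_i-\beta .$$
Then
$$h=\delta^2+\kappa U+\tfrac34U^2,\qquad \tau_b-\tau_a=2\delta,\qquad \tau_c-\tfrac12(\tau_a+\tau_b)=\kappa+\tfrac32U .$$
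While $h>0$, the shortest road is $a$ if $\delta>0$, is $b$ if $\delta<0$, and is either of these two if $\delta=0$. Put
$$g=\tfrac12\kappa U+\tfrac34U^2,\qquad \nu=\begin{cases}2,&\kappa=0,\\1,&\kappa>0.\end{cases}$$
The quantity $g$ is within constant factors of $U^\nu$.

### 2.1 Frank-Wolfe

Let the origins in a set $Q$ move a fraction $\gamma$ of their flow to the shortest road. For $i\in Q$, a step toward $a$ multiplies $u_i$ and $v_i$ by $1-\gamma$. A step toward $b$ multiplies $u_i$ and $1-v_i$ by $1-\gamma$.

Let $D=\sum_Qv_i$ in the first case and $D=\sum_Q(1-v_i)$ in the second, and let $U_Q=\sum_Qu_i$. If $D=0$, nothing moves. Otherwise the line search minimizes
$$(|\delta|-\gamma D)^2+\kappa(U-\gamma U_Q)+\tfrac34(U-\gamma U_Q)^2$$
over $[0,1]$, which gives
$$\gamma=\min\left\{1,\ \frac{|\delta|D+U_Q\,g/U}{D^2+\frac34U_Q^2}\right\}.\tag{1}$$
Here $g/U$ stands for $\frac12\kappa+\frac34U$. Primes denote values after the step. If $\gamma<1$, stationarity shows that $\delta$ overshoots zero by
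$$|\delta'|=\gamma D-|\delta|=\frac{U_Q\,g'}{U'D}\le\frac gD .\tag{2}$$
The Frank-Wolfe method always takes $Q=\{1,\dots,n\}$.

**Proposition 1.** *From any point with $U>0$ and $\kappa U<2\beta^2$, Frank-Wolfe has $h_N\asymp1/N$.*

*Proof.* Here $D-|\delta|$ equals $\beta$ or $n-\beta$. The denominator in (1) exceeds the numerator by $D(D-|\delta|)-\kappa U/2>0$. Hence $\gamma_k<1$ and $U_k>0$ for all $k$.

The method converges, so $\gamma_k\to0$ by (1), and (2) gives $|\delta_k|=O(g_k)$. Therefore $\gamma_k\asymp g_k\asymp U_k^\nu$. Since $U_{k+1}=(1-\gamma_k)U_k$, we get $U_{k+1}^{-\nu}-U_k^{-\nu}\asymp1$, and so $h_N\asymp U_N^\nu\asymp1/N$. □

## 3 Stochastic subset conditional gradient

We study the method of [1] with sampling of origins.

**Algorithm 1** SCFW

```
choose feasible flows x^1, ..., x^n
for k = 0, 1, 2, ...
    draw a set Q_k of m origins, uniformly and independently of the past
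    s^i := shortest-path flow of origin i at the times τ(f_k), for i in Q_k
    d_k := sum of (s^i − x^i) over i in Q_k
    γ_k := argmin of Ψ(f_k + γ d_k) over γ in [0,1]
    x^i := x^i + γ_k (s^i − x^i), for i in Q_k
```

At a tie, all origins of $Q_k$ choose the same road, by any rule that does not look at future draws. From now on $m<n$.

The argument of [6,7] shows what an example must achieve.

**Proposition 2.** *Consider any network on whose feasible set $\Psi$ is strongly convex, and any sequence of sets $Q_k$. Suppose that origin $i$ always has positive flow on a road $e$ with $f^*_e=0$. Suppose also that $\|d_k\|$ is bounded away from zero over the steps with $i\in Q_k$. Then $\limsup Nh_N>0$.*

*Proof.* Put $\tilde\gamma_k=\gamma_k\mathbf 1_{i\in Q_k}$. Exact line search and strong convexity give $\tilde\gamma_k^2=O(h_k-h_{k+1})$. If $h_N=o(1/N)$, the Cauchy–Schwarz inequality gives $\sum_{N\le k<2N}\tilde\gamma_k\to0$. Hence $\sum_{k<N}\tilde\gamma_k=o(\log N)$.

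Step $k$ multiplies $x^i_e$ by at least $1-\tilde\gamma_k$, so $x^i_e\ge N^{-o(1)}$ at time $N$. This contradicts $(x^i_e)^2=O(h_N)$. □

So some set of origins must have a short direction, although the total flow stays away from the vertices. We track such a set. Fix a set $G$ of $m$ origins and a number $\lambda\in(0,\frac12]$, and define
$$V=\sum_{i\in G}v_i,\qquad z=\frac{V^2}{g},\qquad \omega=\frac V\lambda,\qquad \sigma=\frac{3U^2}{4g}.$$
A step is *main* if $Q=G$ and it goes toward $a$. The step after a main step is a *response*. All other steps are *minor*. A state is *calm* if $|\delta|\le2g/\lambda$.

Given $\varepsilon\in(0,\frac18]$, a state is *admissible* if it satisfies three conditions.

1. We have $h\le\beta^2$ and $U>0$, and only origins of $G$ use road $c$.
2. We have $\omega\le\varepsilon\min\{1,z\}$. If $m\ge2$, then also $v_i\ge\lambda$ for all $i\notin G$.
3. If the previous step was main, then $\delta=-g/V$. Otherwise the state is calm.

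Condition 1 gives $\sum_iv_i\le2\beta$ and $U\le2V\le\omega$. Thus $\sigma=\nu-1+O(\omega)$. If $\kappa=0$, then $\sigma=1$ and $z\ge\frac13$. By Condition 3, a response goes toward $b$.

The share of $G$ in a step toward $b$ is
$$\xi=\frac{\sum_{i\in Q\cap G}(1-v_i)}{\sum_{i\in Q}(1-v_i)} .$$

**Lemma 1.** *Consider a step from an admissible state.*

*(a) A main step multiplies $V$ and $U$ by $1-\gamma$, where*
$$\gamma=\min\Big\{1,\frac{1+\delta V/g}{z+\sigma}\Big\},\qquad0\le\delta V/g\le2\omega .$$
*If $\gamma<1$, then $\delta'=-g'/V'$.*

*(b) A response gives $1+\xi/z\le V'/V\le1+(\xi+\omega)/z$.*

*(c) A minor step gives $|V'/V-1|\le3\omega/z$.*

*In cases (b) and (c), $1-2\omega/z\le U'/U\le1$, the new state is calm, and $\delta'>0$ if $Q=G$. In all cases $\sum_i|v_i'-v_i|\le2V/z$.*

*Proof.* Part (a) is (1) and (2) with $D=V$ and $U_Q=U$.

In a response, $D\ge1-2\beta\ge\frac12$ and $|\delta|=V/z$. By (1), $\gamma\le2V/z+4g\le2\omega/z\le\frac12$. By (2),
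$$V/z\le\gamma D\le V/z+2g\le(1+\omega)V/z .$$
Since $V'=V+\xi\gamma D$, this proves (b).

In a minor step with $U_Q=0$, the value of $U$ is unchanged, $|\delta'|\le|\delta|$, and $\gamma D\le|\delta|\le2g/\lambda$.

In a minor step with $U_Q>0$, we have $D\ge\lambda$. Indeed, either the step goes toward $b$, or $m\ge2$ and $Q$ contains an origin outside $G$. So (1) gives $\gamma D\le3g/\lambda$ and $\gamma\le3\omega^2/z\le2\omega/z$. Since $g/\lambda=\omega V/z$, this proves (c).

In a response, or in a minor step with $U_Q>0$, we have $U'\ge U/2$ and $D\ge\lambda$. Hence (2) gives $|\delta'|\le2g'/\lambda$. If $Q=G$, such a step goes toward $b$ and its overshoot is positive. Finally, $\sum_i|v_i'-v_i|=\gamma D$ in every case. □

The mechanism behind the exponent is as follows. A main step removes a fraction of about $1/z$ of the flow on $c$ and overloads road $a$. The response corrects the overload, and on average $G$ supplies only a share of about $\alpha$ of the correction. So $G$ keeps approaching road $a$, while the other origins take over road $b$. After $j$ main steps $z$ is about $(\nu-2+2\alpha)j$, and this slope fixes the decay of $U$. The next lemma makes this precise by standard martingale estimates.

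Consider a run with $h\le\beta^2$. Let $I_k$ indicate that step $k$ is main, and put $J_k=I_{k-1}$. Let $\xi_k$ be the share for $Q_k$, and let $\rho_k$ be its mean over the draw of $Q_k$.

Since $\sum_iv_i\le2\beta$, the share differs from $|Q_k\cap G|/m$ by at most $2\beta$, and the two are equal if $m=1$. Therefore
$$|\rho_k-\alpha|\le2\beta\le\frac1{4n},\qquad\text{and }\rho_k=\alpha\text{ if }m=1.\tag{3}$$

Put $\pi=1/\binom nm$ and
$$S_k=\sum_{l<k}J_l(\xi_l-\rho_l),\qquad P_k=\#\{j:\ 2j+1<k,\ Q_{2j}=Q_{2j+1}=G\}.$$
Let $E_K$ be the event that $|S_k|\le k^{2/3}$ and $|P_k-\pi^2k/2|\le k^{2/3}$ for all $k\ge K$. The process $S_k$ is a martingale with increments in $[-1,1]$, and $P_k$ is binomial. The Azuma–Hoeffding inequality and a union bound give
$$\mathbb P(E_K)\ge1-C\exp(-cK^{1/3}).\tag{4}$$
In estimates, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,m,\kappa$ and on the numbers $c_0,C_0$ below. They do not depend on $\beta,\lambda,\varepsilon$ or $K$.

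**Lemma 2.** *Assume $\kappa=0$ or $\alpha>1/2$, and fix $0<c_0\le C_0$. There are $\varepsilon$ and $K_0$, depending only on $n,m,\kappa,c_0,C_0$, such that the following holds on $E_K$ whenever $K\ge K_0$ and $c_0K\le z_K\le C_0K$.*

*(i) If the states $K,\dots,N-1$ are admissible, then for $K\le k\le N$*
$$ck\le z_k\le Ck,\qquad V_k+\sum_{l=k}^{N-1}\sum_i|v_{i,l+1}-v_{i,l}|\le CV_K(K/k)^c .$$

*(ii) If all states from $K$ on are admissible, then $\rho_k$ has a limit $\rho$, and for $N\ge K$*
$$c\,h_K(K/N)^p\le h_N\le C\,h_K(K/N)^p,\qquad p=\frac{\nu}{\nu-2+2\rho}.$$

*Proof.* Put $\theta_l=\nu-2+2\rho_l$. By (3), both $\theta_l$ and $1-\rho_l$ are at least $1/(2n)$.

Put $X_l=J_l\xi_l-I_l\rho_{l+1}$. Since $I_l=J_{l+1}$,
$$\sum_{l=K}^{k-1}X_l=S_k-S_K+J_K\rho_K-J_k\rho_k=O(k^{2/3}).\tag{5}$$
By Lemma 1, two consecutive draws of $G$ from admissible states include a main step. Hence, for $K\le j\le k\le N$,
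$$\sum_{l=j}^{k-1}I_l\ge\tfrac12\pi^2(k-j)-3k^{2/3}.\tag{6}$$

Let $\varepsilon_l=\omega_l+1/z_l$, and let $\Delta$ denote the change in step $l$. Suppose that state $l$ is admissible and $z_l\ge1/\varepsilon$, so that $\varepsilon_l\le2\varepsilon$. Lemma 1 gives
$$\Delta\log U=\frac{-I_l+O(\varepsilon_l)}{z_l},\qquad
\Delta\log V=\frac{-(1-\rho_{l+1})I_l+X_l+O(\varepsilon_l)}{z_l}.\tag{7}$$
Also $d\log g/d\log U=1+\sigma=\nu+O(\omega_l)$ along the step. As $\log z=2\log V-\log g$, we obtain
$$\Delta\log z=\frac{\theta_{l+1}I_l+2X_l+O(\varepsilon_l)}{z_l},\qquad
\Delta z=\theta_{l+1}I_l+2X_l+O(\varepsilon_l).\tag{8}$$

(i) Let $c_1=\frac12\min\{c_0,\pi^2/(8n)\}$ and take $K_0\ge1/(c_1\varepsilon)$. We prove $z_k\ge c_1k$ by induction. If it holds before time $k$, then (8) applies there, and (5) and (6) give
$$z_k\ge c_0K+\Big(\frac{\pi^2}{4n}-C\varepsilon\Big)(k-K)-Ck^{2/3}.$$
This is at least $c_1k$ when $\varepsilon$ is small and $K_0$ is large. The increments in (8) are bounded, so also $z_k\le Ck$.

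It follows that $|1/z_{l+1}-1/z_l|\le C/l^2$. Summation by parts with (5) yields
$$\Big|\sum_{l=K}^{k-1}\frac{X_l}{z_l}\Big|\le C.\tag{9}$$
Applying (6) to the intervals $[2^rK,2^{r+1}K)$ yields $\sum_{l=K}^{k-1}I_l/z_l\ge c\log(k/K)-C$. So (7) gives
$$\log(V_k/V_K)\le C-(c-C\varepsilon)\log(k/K).$$
For small $\varepsilon$ this is the required bound on $V_k$. Summing $2V_l/z_l$ bounds the movement of the $v_i$.

(ii) The mean share is a Lipschitz function of $(v_i)$, because the denominators in $\xi$ are at least $\frac12$. By (i), $\rho_l$ has a limit $\rho$, and
$$|\rho_l-\rho|+\varepsilon_l\le C(K/l)^c .$$
Let $\theta=\nu-2+2\rho$. From (7) and (8),
$$\Delta(\theta\log U+\log z)=\frac{(\theta_{l+1}-\theta)I_l+2X_l+O(\varepsilon_l)}{z_l}.$$
The partial sums of the right side are bounded in absolute value by $C$. This follows from (9) and from $\sum_{l\ge K}(K/l)^c/l\le C$.

Thus $U_N^\theta z_N$ is within constant factors of $U_K^\theta z_K$. Hence $U_N$ is within constant factors of $U_K(K/N)^{1/\theta}$. Finally, $|\delta|\le g/V$ in an admissible state, so $g\le h\le2g+g/z\le3g$. Therefore $h$ is within constant factors of $U^\nu$. □

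## 4 Method convergence

**Theorem 1.** *For every $n\ge2$ there is $\beta_0(n)>0$ with the following property. Let $\kappa=0$, $\beta\le\beta_0(n)$ and $m=1$, and let all traffic start on road $c$. Then*
$$h_N\asymp N^{-1/\alpha}=N^{-n}\quad\text{almost surely},\qquad\text{and}\qquad\mathbb Eh_N\asymp N^{-n}.$$

*Proof.* We first describe the initial phase for any $m$. Suppose that $j\ge1$ origins are entirely on $c$ and the rest are entirely on $a$. Then $\delta=j/2-\beta>0$, so the step goes toward $a$. If $Q$ contains none of these $j$ origins, nothing moves. If it contains $r\ge1$ of them, (1) gives
$$\gamma=\min\{1,(j-\beta/2)/r\}.$$
So each origin moves entirely to $a$ when it is first drawn, until the draw that covers all remaining origins.

Let $T$ be the number of steps up to and including that draw, and let $G$ be the set drawn. This step is main, and it leaves
$$U=\frac\beta2,\qquad V=\frac\beta4,\qquad\delta=-\frac{3\beta}4=-\frac gV,\qquad h=\frac34\beta^2,\qquad z=\frac13.\tag{10}$$
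The stopping time $T$ has all moments. Restart the clock at $T$.

Now let $m=1$, $\lambda=\frac12$ and $\beta\le\varepsilon/12$, with $\varepsilon$ chosen below. While $U>0$ we have $z\ge\frac13$ and $\omega\le4\beta\le\varepsilon\min\{1,z\}$. Every main step has $\gamma\le\frac34(1+2\omega)<1$. By Lemma 1 and induction, all states are admissible.

The variable $z=4V^2/(3U^2)$ changes only when $G$ moves toward $b$, and then it increases. By Lemma 1, its increments are bounded by an absolute constant. A response with $\xi=1$ gives $z'\ge z(1+1/z)^2\ge z+2$. So $z_K\le C_0K$ for an absolute constant $C_0$, and on $E_K$, for large $K$,
$$z_K\ge2\sum_{l<K}J_l\xi_l\ge2S_K+\frac2n(P_K-1)\ge\frac K{2n^3}.$$
Take $\varepsilon$ and a sufficiently large $K_0$ from Lemma 2, for this $C_0$ and $c_0=1/(2n^3)$.

Let $K$ be the least integer that is at least $K_0$ and for which $E_K$ holds. By (4), $K$ is finite almost surely and has all moments. Lemma 2(ii) applies with $\nu=2$ and $\rho=1/n$. As $h_K>0$, it gives $h_N\asymp N^{-n}$ almost surely.

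Return to the original clock. For all $N\ge1$,
$$h_N\le C(T+K)^nN^{-n}.$$
For $N\ge2(T+K)$ this follows from Lemma 2(ii), and otherwise from $h_N\le h_0\le C$. Taking expectations gives the upper bound on $\mathbb Eh_N$. Fatou's lemma gives $\liminf N^n\mathbb Eh_N>0$. □

For general $m$ we use the following starting points $x(Z,t)$, with $Z\ge1$ and $0<t\le\beta/2$. Fix $G$ and define $U>0$ by $g=t^2/Z$. Set
$$(v_i,u_i)=\Big(\frac tm,\frac Um\Big)\ \text{ for }i\in G,\qquad(v_i,u_i)=\Big(\frac{\beta-t}{n-m},0\Big)\ \text{ for }i\notin G .$$
This point is feasible because $U\le2t$. It has $\delta=0$, $V=t$, $z=Z$ and $h\le2g\le\beta^2$. With $\lambda=\beta/(4n)$, every origin outside $G$ has $v_i\ge2\lambda$.

**Theorem 2.** *Let $1\le m<n$, $\beta\le1/(8n)$ and $\eta>0$. Assume $\kappa=0$ or $\alpha>1/2$. If $Z$ is large enough and $t$ is small enough, the run from $x(Z,t)$ satisfies, with probability at least $1-\eta$,*
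$$h_N\asymp\begin{cases}N^{-1/\rho},&\kappa=0,\\ N^{-1/(2\rho-1)},&\kappa>0,\end{cases}\tag{11}$$
*for a random $\rho$ with $|\rho-\alpha|\le2\beta$. If $\kappa=0$ and $\beta$ is small enough in terms of $n$, then (11) also holds with positive probability when all traffic starts on road $c$.*

*Proof.* Take $\varepsilon$ from Lemma 2 with $c_0=1$ and $C_0=2$. We show that, for a large $K_1$ independent of $\lambda$, the first assertion holds from every calm state that satisfies Condition 1 and
$$z\ge K_1,\qquad\omega\le1/K_1,\qquad v_i\ge2\lambda\ \text{ for }i\notin G.\tag{12}$$
This includes $x(Z,t)$ for large $Z$ and small $t$.

Give this state the time index $K=\lfloor z\rfloor$. For earlier indices use dummy draws and put $I_l=0$. By (4), $E_K$ has probability at least $1-\eta$ if $K_1$ is large.

On $E_K$, suppose that the states $K,\dots,N-1$ are admissible. Lemma 2(i) gives $z_k\ge cK$ for $K\le k\le N$, and $\omega_N\le C/K_1$. It also shows that each $v_i$ has moved by at most $CV_K\le C\lambda/K_1$. For large $K_1$, state $N$ therefore satisfies Condition 2, and no main step has had $\gamma=1$. Conditions 1 and 3 follow from Lemma 1 and the monotonicity of $h$. By induction all states are admissible, and Lemma 2(ii) with (3) gives (11).

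For the last assertion we steer the run from the state (10) to a state satisfying (12). After each response, draw $G$ until a main step occurs, which takes at most two draws. For the responses, alternate between $G$ and sets other than $G$, taking the latter in cyclic order.

This sequence has no step toward $a$ with $Q\ne G$. Only such steps used the bound $v_i\ge\lambda$ in Lemma 1. So that lemma applies with $\lambda=\frac12$ and $\omega\le4\beta$. As in Theorem 1, $z$ is nondecreasing, has bounded increments, and gains at least $2$ in every second response. Hence $z$ grows linearly.

A main step leaves $z$ unchanged. Together with its response and the possible minor step after it, it multiplies $V$ by at most
$$\frac z{z+1}\Big(1+\frac{\xi+O(\beta)}z\Big)=1-\frac{1-\xi}{z+1}+O\Big(\frac\beta z\Big).$$
Every second response has $\xi\le1-1/(2m)$. For small $\beta$, two consecutive such cycles therefore multiply $V$ by at most $1-c/z$. Hence $V\to0$.

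Origins outside $G$ move only toward $b$. Once each has taken part in a response, they all keep $v_i\ge2\lambda$ for some $\lambda\in(0,\frac12]$. A calm state remains calm when $\lambda$ is decreased. So after finitely many steps we reach a calm state satisfying (12).

Each prescribed draw has conditional probability $\pi$, so the actual run reaches such a state with positive probability. The first part of the proof then applies with $\eta=\frac12$. □

**Theorem 3.** *Let $\kappa>0$, $\alpha<1/2$, $\beta\le1/(8n)$ and $\eta>0$. For every $Z>1$ outside a countable set and all sufficiently small $t$, the run from $x(Z,t)$ reaches $f^*$ in finitely many steps with probability at least $1-\eta$.*

*Proof.* As $t\to0$, the share of a set with $r=|Q\cap G|$ tends to
$$\bar\xi=\frac r{r+(m-r)\big(1-\beta/(n-m)\big)} .$$
By (3), $2\,\mathbb E\bar\xi-1\le-1/(2n)$. Since $2m<n$, the value $\bar\xi=0$ has positive probability.

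Take independent copies $\bar\xi_j$, put $\zeta_0=Z$, and while $\zeta_j>1$ define
$$\zeta_{j+1}=\frac{(\zeta_j-1+\bar\xi_j)^2}{\zeta_j-1}=\zeta_j-1+2\bar\xi_j+\frac{\bar\xi_j^2}{\zeta_j-1}.$$
For each finite sequence of shares, $\zeta_j$ is a nonconstant rational function of $Z$. After excluding countably many $Z$, we may assume that $\zeta_j$ never equals $1$.

Above $4n+1$ this positive chain has drift at most $-1/(4n)$, so it returns to $(0,4n+1]$ almost surely. From there, at most $4n$ consecutive zero shares take it below $1$. Hence it falls below $1$ almost surely. Choose $M$ so that this happens within $M$ transitions with probability at least $1-\eta/2$. Choose $N_0$ so that $P_{N_0}\ge M+1$ with probability at least $1-\eta/2$.

The sets drawn in the responses are independent and uniform. Use them to drive the chain, adding independent draws if needed. Suppose that both events above occur, and let $t\to0$ with $\lambda=\beta/(4n)$.

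We argue by induction over the first $N_0$ steps, as long as $U>0$. We have $V=O(t)$, and the shares are $\bar\xi+o(1)$. Lemma 1 then gives the following.

- A minor step changes $z$ by $o(1)$.
- A main step from $z=\zeta_j+o(1)$ with $\zeta_j>1$ has $\gamma=1/\zeta_j+o(1)$ and leaves $z=\zeta_j-1+o(1)$.
- Its response leaves $z=\zeta_{j+1}+o(1)$.

Only finitely many values $\zeta_j$ can occur, and none equals $1$. So the errors are uniform over draws and ties, and the states are admissible for small $t$. At the first $j$ with $\zeta_j<1$, the main step has $\gamma=1$ and empties road $c$.

Once $U=0$, a step with $\delta<0$ ends at $\delta=0$. A step with $\delta>0$ either ends at $\delta=0$ or moves the drawn origins entirely to $a$. Since $\sum_iv_i=\beta+\delta$, we reach $\delta=0$ by the time every origin has been drawn again. Then $f=f^*$. □

## 5 Comparison of the rates

The table lists the exponents given by the results above for $n=10$, in the limit $\beta\to0$, from the points $x(Z,t)$. The last column is Frank-Wolfe.

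| | $m=1$ | $m=2$ | $m=4$ | $m=6$ | $m=8$ | $m=10$ |
|---|---|---|---|---|---|---|
| $\kappa=0$ | 10 | 5 | 5/2 | 5/3 | 5/4 | 1 |
| $\kappa>0$ | terminates | terminates | terminates | 5 | 5/3 | 1 |

Three further consequences follow.

1. **The saving in shortest-path computations is unbounded on one fixed network.** In Theorem 1, accuracy $\epsilon$ costs SCFW $\Theta(\epsilon^{-1/n})$ computations and costs Frank-Wolfe $\Theta(\epsilon^{-1})$.
2. **The Frank-Wolfe gap has the same exponent.** The gap lies between $h$ and $2n|\delta|+2g$, and one of any two consecutive admissible states is calm. On the runs of Theorems 1 and 2, the smallest gap among the first $N$ iterates therefore has the same order as $h_N$.
3. **The lower bound in Theorem 1 is a cost of random sampling.** Visit the origins cyclically instead, and break ties toward $a$. From (10) on, each response is made by another origin and gives $\delta=0$. So $z$ stays at $\frac13$, every main step has $\gamma=\frac34$, and each sweep divides the error by $16$.

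## 6 Conclusion

On a fixed network, the effect of the sampling fraction on SCFW cannot always be described by a constant in front of $1/N$. With unchanged directions and exact line search, the method can converge with an exact exponent that depends on $\alpha$, or terminate, where Frank-Wolfe zigzags. This is possible because the equilibrium fixes the total flows but not their division among the origins.

The results are asymptotic and concern one family of networks. For $m\ge2$ they do not describe every run, and the constants may be very large, since the set $G$ is drawn with probability only $1/\binom nm$. The case $\kappa>0$, $\alpha=1/2$ is not covered.
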